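\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\icr}{\operatorname{icr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rr}{\rightrightarrows}
\newcommand{\PO}{$(\mathcal O)$}

\begin{document}

\title{Fixed Points and Quasi-Equilibria for Lower Semicontinuous
Correspondences with Open Convex Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} {\small Let $X$ be a metrizable compact convex
subset of a locally convex space. We prove that all lower semicontinuous
correspondences $X\rr X$ with nonempty, relatively open, convex values have
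fixed points if and only if every proper face of $X$ is nowhere dense. The
same condition characterizes the existence of continuous selections and of
exact solutions of vector quasi-equilibrium problems with open constraints.
Compact ellipsoids satisfy it and the Hilbert cube does not. A separable
Banach space is reflexive exactly when the dual balls of all its equivalent
norms satisfy it. Metrizability is essential: for the ball of
$\ell_2(\omega_1)$, the fixed point statement is independent of ZFC.}

\section{Introduction}

A solution of a quasi-equilibrium problem has to be feasible, that is, it has
to be a fixed point of the constraint correspondence $K$. In
\cite[Theorem 3]{pat}, Patriche considers constraints which are lower
semicontinuous and have nonempty convex open values in a compact convex set
$X$. Her argument uses Park's almost fixed point theorem \cite{park}, and
feasibility appears in the relaxed form $x^*\in\overline K(x^*)$, where
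$\overline K$ is obtained by closing the graph of $K$. We ask for which sets
$X$ the bar can be removed.

When $X$ is finite-dimensional, $K$ has a fixed point by Michael's selection
theorem \cite[Theorem 3.1$'''$]{mic}. This fact underlies the results of Gale
and Mas-Colell \cite{gm} and of Yannelis and Prabhakar \cite{yp} on lower
semicontinuous preferences. In infinite dimensions, the standard theorems
require open lower sections (Browder \cite{bro}) or closed values (Wu
\cite{wu}). In $\mathbb R^n$, lower semicontinuity and open convex values
force the lower sections to be open (Zhou \cite{zhou}), but Bagh \cite{bagh}
showed that this fails for the weak topology of a Hilbert space. Two
counterexamples to selection are close to our subject. One, due to Michael
\cite[Example 6.3]{mic}, has open convex values in a nonseparable Banach
space. The other, due to Filippov \cite{fil}, has relatively closed values in
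a convex $G_\delta$ set. To our knowledge, the compact convex sets on which
open convex values suffice have not been determined.

We determine them in the metrizable, locally convex case: they are the sets
whose proper faces are all nowhere dense (Theorem 1). The criterion leads to a
characterization of reflexivity (Theorem 2). For the ball of a nonseparable
Hilbert space, whose proper faces are points, the answer depends on the
dimension and on the axioms of set theory (Theorem 3).

Section 2 fixes the terminology. Theorems 1--3 are proved in Section 3 and
the first of them is applied to vector quasi-equilibrium problems in Section
4. Section 5 lists what remains open.

\section{Preliminaries and notation}

By a \emph{compact convex set} we mean a nonempty compact convex subset $X$ of
a real Hausdorff locally convex space. For subsets of $X$, the words open,
dense and nowhere dense refer to the topology of $X$. A metrizable compact
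convex set is affinely homeomorphic to a norm compact subset of $\ell_2$. If
$x_1,x_2,\ldots\in X$, then $\sum_n2^{-n}x_n$ converges in $X$ and, for each
$n$, its sum can be written as $2^{-n}x_n+(1-2^{-n})x'$ with $x'\in X$.

A \emph{face} of $X$ is a convex set $F\subset X$ such that $a,b\in F$
whenever $a,b\in X$ and $ta+(1-t)b\in F$ for some $0<t<1$. It is \emph{proper}
if $F\ne X$. \emph{Faces are not required to be closed.} The \emph{intrinsic
core} of $X$ is
\[
\icr X=\{z\in X:\text{for each }y\in X\text{ there is }\varepsilon>0
\text{ with }z+\varepsilon(z-y)\in X\}.
\]
It may be empty. A point belongs to $\icr X$ if and only if it lies in no
proper face. If $z\in\icr X$, $y\in X$ and $0\le t<1$, then
$(1-t)z+ty\in\icr X$. See \cite{dr1} for these elementary facts.

A correspondence $K:S\rr X$ is \emph{lower semicontinuous} (l.s.c.) if
$\{s:K(s)\cap O\neq\emptyset\}$ is open for every open $O\subset X$. Then
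$s\mapsto\cl K(s)$ is l.s.c.\ too. The \emph{lower sections} of $K$ are the
sets $\{s:u\in K(s)\}$, $u\in X$. We use Michael's theorem in the following
form.

\begin{lemma}[{\cite[Theorem 3.2$''$ and Lemma 5.2]{mic}}]
Let $S$ be a paracompact space, $B$ a Banach space and $T:S\rr B$ an l.s.c.\
correspondence with nonempty closed convex values.

i) If $y\in T(s)$, then $T$ has a continuous selection $g$ with $g(s)=y$.

ii) If $S$ is metrizable and $B$ is separable, then $T$ has continuous
selections $g_1,g_2,\ldots$ such that $\{g_n(s):n\ge1\}$ is dense in $T(s)$
for every $s$.
\end{lemma}

We write $\mathfrak c=2^{\aleph_0}$. The \emph{dominating number}
$\mathfrak d$ is the least cardinality of a family in $\mathbb N^{\mathbb N}$
such that every element of $\mathbb N^{\mathbb N}$ is coordinatewise below
some member of the family. One has $\aleph_1\le\mathfrak d\le\mathfrak c$, and
Martin's axiom implies $\mathfrak d=\mathfrak c$ (see \cite{bla}).

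\section{Main results}

The property under study is the following one.

\begin{definition}
A compact convex set $X$ has \emph{property} \PO{} if every l.s.c.\
correspondence $K:X\rr X$ with nonempty open convex values has a point $x$
with $x\in K(x)$.
\end{definition}

Equivalently, every l.s.c.\ preference correspondence $P:X\rr X$ with open
convex values and with $x\notin P(x)$ for all $x$ has a maximal element, that
is, a point where $P$ is empty.

Two geometric lemmas prepare the characterization.

\begin{lemma}
Let $X$ be a compact convex set and $p\in\icr X$. Then
$p+\delta(X-X)\subset X$ for some $\delta>0$. Moreover, $\icr X$ is the union
of the increasing sequence of compact convex sets $Q_n=p+(1-\frac1n)(X-p)$.
\end{lemma}

\begin{proof}
We may take $p=0$. Suppose that for each $n$ there is $y_n\in X$ with
$-4^{-n}y_n\notin X$. Put $y=\sum_n2^{-n}y_n$ and choose $\varepsilon>0$ with
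$-\varepsilon y\in X$. Since $w_n=y-2^{-n}y_n\in X$, we have
\[
-\frac{\varepsilon}{1+\varepsilon}\,2^{-n}y_n
=\frac1{1+\varepsilon}(-\varepsilon y)+\frac{\varepsilon}{1+\varepsilon}w_n\in X .
\]
For large $n$ this contradicts the choice of $y_n$. Hence $-\eta X\subset X$
for some $\eta\in(0,1)$, and $\delta=\eta/2$ has the required property.

Each $Q_n$ lies in $\icr X$. Conversely, if $z\in\icr X$, then
$(1+\varepsilon)z\in X$ for some $\varepsilon>0$, so $z\in Q_n$ for large $n$.
\end{proof}

The next lemma shows that open convex sets behave in opposite ways towards the
points inside and outside the intrinsic core.

\begin{lemma}
Let $X$ be a compact convex set and $z\in X$.

i) If $z\in\icr X$ and $U\subset X$ is a nonempty open convex set with
$z\notin U$, then there is a continuous affine function $h$ on $X$ such that
$h(u)>h(z)$ for all $u\in U$.

ii) If $z\notin\icr X$, then there is a dense open convex set $D_z\subset X$
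with $z\notin D_z$.
\end{lemma}

\begin{proof}
We may take $z=0$.

i) By Zorn's lemma there is a maximal convex set $M\subset X\setminus U$
containing $0$. Since $U$ is open, $\cl M$ also misses $U$, so $M$ is closed.

Let $L=\bigcup_{t>0}t(X-X)$ be the linear span of $X$ and fix $u\in U$. For
$t<1$ close to $1$ we have $tu\in U\cap\icr X$. By Lemma 2 and the openness of
$U$, the point $tu$ is an algebraic interior point of $U$ in $L$. The
algebraic separation theorem therefore gives a nonzero linear functional $h$
on $L$ and a number $c\ge0$ such that $h\le c$ on $M$ and $h\geq c$ on $U$.

As $0\in\icr X$, there is $w\in X$ with $h(w)<0$. If $h$ took the value $c$ at
a point of $U$, a small move towards $w$ would give a point of $U$ where
$h<c$. Thus $h>c\geq h(0)$ on $U$, and maximality gives
$M=\{x\in X:h(x)\le c\}$.

It remains to prove that $h$ is continuous on $X$. The point $p=(c/h(u))u$
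belongs to $\icr X$ and $h(p)=c$. Take $\delta$ for this $p$ from Lemma 2. For
each $x\in X$ and each choice of sign, the set
\[
\{y\in X:\pm(h(y)-h(x))\le0\}=\{y\in X:p\pm\delta(y-x)\in M\}
\]
is closed. Since $h(X)$ is an interval, all sublevel and superlevel sets of
$h|_X$ are closed, as required.

ii) There is $y\in X$ such that $-\varepsilon y\notin X$ for every
$\varepsilon>0$. Separating $-2^{-n}y$ strictly from $X$ and normalizing, we
find continuous linear functionals $l_n$ with $l_n(y)=1$ and $l_n>-2^{-n}$ on
$X$. The function
\[
\varphi=\sum_{n\ge1}(l_n+2^{-n}):X\to[0,\infty]
\]
is lower semicontinuous and affine, with $\varphi(0)=1$ and
$\varphi(y)=\infty$. Hence $D_0=\{\varphi>1\}$ is open, convex and does not
contain $0$. It is dense because it contains $(1-t)x+ty$ for all $x\in X$ and
$0<t\le1$.
\end{proof}

We can now state the characterization.

\begin{theorem}
For a metrizable compact convex set $X$, the following are equivalent:

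i) every proper face of $X$ is nowhere dense in $X$;

ii) for every metrizable space $S$, each l.s.c.\ correspondence $K:S\rr X$
with nonempty open convex values has a continuous selection;

iii) the assertion in ii) holds for $S=[0,1]$;

iv) $X$ has property \PO.
\end{theorem}

\begin{proof}
Assume i) and let $K$ be as in ii). We regard $X$ as a subset of $\ell_2$ and
apply Lemma 1 ii) to $s\mapsto\cl K(s)$. Following Michael
\cite[Section 5]{mic}, we form the continuous map $g=\sum_n2^{-n}g_n$. Fix
$s\in S$. A face containing $g(s)$ contains every $g_n(s)$, so its closure
contains the nonempty open set $K(s)$. By i), this face is $X$. Therefore
$g(s)\in\icr X$.

Suppose that $g(s)\notin K(s)$, and take $h$ from Lemma 3 i) with $z=g(s)$ and
$U=K(s)$. Then $h(g_n(s))\geq h(g(s))$ for all $n$. Some $g_n(s)$ lies in
$K(s)$, and for this $n$ the inequality is strict. This contradicts
$h(g(s))=\sum_n2^{-n}h(g_n(s))$. So ii) holds. Clearly ii) implies iii), and it
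implies iv) by the Schauder--Tychonoff theorem.

Now assume that i) fails. There are a proper face $F$, a nonempty open convex
set $V\subset\cl F$, and points $y_1,y_2,\ldots\in F\cap V$ which are dense in
$V$. Let $Q_j$ be as in Lemma 2, or $Q_j=\emptyset$ for all $j$ if
$\icr X=\emptyset$. The polytope $\co\{y_1,\ldots,y_j\}$ lies in $F$, so it is
disjoint from $Q_j$. Intersecting $V$ with a separating open half-space, we
obtain open convex sets $W_j$ such that
\begin{equation}\label{W}
y_1,\ldots,y_j\in W_j\subset V\setminus Q_j .
\end{equation}
For $z\notin\icr X$ we take $D_z$ from Lemma 3 ii), and for $z\in\icr X$ we
put $D_z=X$.

\emph{Failure of iv).} We first cover $\icr X$ by closed sets
$R_j\subset Q_j$ so that each point belongs to at most two of them. If
$\icr X=\emptyset$, all $R_j$ are empty. Otherwise, let $d\le1$ be a metric for
$X$, put $R_1=Q_1$ and
\[
R_{2^n3^k}=\{x\in Q_n:2^{-k-1}\le d(x,Q_{n-1})\le2^{-k}\}
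\qquad(n\ge2,\ k\ge0),
\]
and let the remaining $R_j$ be empty. Define
\[
K(x)=V\cap D_x\cap\bigcap_{j:\ x\in R_j}W_j ,\qquad x\in X.
\]
The values are open and convex. If $x\in\icr X$, then $y_1\in K(x)$ and
$x\notin K(x)$, by \eqref{W}. If $x\notin\icr X$, then $K(x)=V\cap D_x$ is
again nonempty and does not contain $x$.

To see that $K$ is l.s.c., let an open set $O$ meet $K(x)$. Choose $i$ with
$y_i\in O\cap K(x)$, and let $x'$ belong to the neighborhood
$X\setminus\bigcup\{R_j:j<i,\ x\notin R_j\}$ of $x$. If $x'\in R_j$, then
$j\ge i$ or $x\in R_j$, and in both cases $y_i\in W_j$. Thus the open set
$O\cap V\cap\bigcap_{j:\,x'\in R_j}W_j$ is nonempty, and it meets the dense set
$D_{x'}$. Hence $O$ meets $K(x')$.

\emph{Failure of iii).} Enumerate the rationals of $[0,1]$ without repetition
as $q_1,q_2,\ldots$. Let $\mathcal C$ be the set of continuous maps
$g:[0,1]\to X$ with $g(q_j)\in W_j$ for all $j$. For $g\in\mathcal C$, the
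irrational points of $\bigcap_m\bigcup_{j\ge m}g^{-1}(W_j)$ form a dense
$G_\delta$ set, which has cardinality $\mathfrak c$. By \eqref{W}, $g$ maps
this set outside $\icr X$. Since $|\mathcal C|\le\mathfrak c$, transfinite
recursion provides distinct irrational numbers $s_g$, $g\in\mathcal C$, with
$g(s_g)\notin\icr X$. Put
\[
K(q_j)=W_j,\qquad K(s_g)=V\cap D_{g(s_g)},\qquad K(s)=V\ \text{ otherwise}.
\]
The values are nonempty open convex subsets of $V$. An open set which meets
$V$ meets $K(s)$ for all but finitely many $s$, so $K$ is l.s.c. A continuous
selection $g$ would belong to $\mathcal C$, and then $g(s_g)\notin K(s_g)$, a
contradiction.
\end{proof}

\begin{example}
A face which contains a nonempty open set is all of $X$. So a metrizable $X$
has \PO{} whenever its faces are closed. This applies to finite-dimensional
sets and to the ellipsoid $\{x\in\ell_2:\sum n^2x_n^2\le1\}$, whose nonempty
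proper faces are points.
\end{example}

\begin{example}
The Hilbert cube $[-1,1]^{\mathbb N}$ fails \PO, although it is homeomorphic
to that ellipsoid by Keller's theorem. Indeed, the sequences which are
eventually equal to $1$ form a dense proper face. The set of probability
measures on an infinite compact metric space also fails \PO, because the
finitely supported measures form a dense proper face. In both cases we may
take $V=X$ in the proof. The resulting $K:X\rr X$ has dense values at all
points of the face, hence a dense graph. Every point is then fixed for
$\overline K$, and none is fixed for $K$.
\end{example}

\begin{example}
The unit ball $X$ of $\ell_1=c_0^*$ has \PO{} in the weak$^*$ topology. A
nonempty open set $V$ contains a finitely supported $y$ with $\|y\|<1$, and
the unit vectors $y\pm(1-\|y\|)e_k$ for large $k$. A sequence in $X$ which
converges weak$^*$ to a unit vector converges in norm. So if $V\subset\cl F$
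for a face $F$, then $y$ is in the norm closure of $F$. Hence $F$ meets the
open unit ball, which is $\icr X$, and $F=X$.
\end{example}

\begin{remark}
Michael's Theorem 3.1$'''$ requires each value to contain every point of its
closure which lies in no proper \emph{closed} face of that closure. It does
not give i)$\Rightarrow$ii). In Example 3, a closed face containing
$z=(2^{-n})_n$ contains all $e_n$, hence $0$, hence $X$. Yet $z$ is missed by
the dense open convex set $D_z$.
\end{remark}

Our second theorem concerns dual balls, always taken with the weak$^*$
topology.

\begin{theorem}
Let $B$ be a separable Banach space.

i) The dual ball of some equivalent norm on $B$ has \PO.

ii) The dual balls of all equivalent norms on $B$ have \PO{} if and only if
$B$ is reflexive.
\end{theorem}

\begin{proof}
The dual balls are metrizable and their proper faces lie in the unit sphere.
It is classical that $B$ has an equivalent norm with strictly convex dual
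norm, so i) follows from Example 1. For ii) there are two cases.

\emph{Case I: $B$ is reflexive.} The weak$^*$ closure of a proper face is its
norm closure. It lies in the sphere, which has empty interior in the ball. So
Theorem 1 applies.

\emph{Case II: $B$ is not reflexive.} Write $B=B_0\oplus\mathbb R$ and take
$h_0\in B_0^{**}\setminus B_0$ with $\|h_0\|=1$. Put
$\lambda=2/\operatorname{dist}(h_0,B_0)$. For a finite-dimensional subspace
$G\subset B_0$, the norm of $h_0$ on $G^\perp$ equals
$\operatorname{dist}(h_0,G)$. So $h_0(y)=1$ for some $y\in G^\perp$ with
$\|y\|\le\lambda$.

Let $(b_n)$ be dense in $B_0$ and let $(d_n)$ be weak$^*$ dense in the unit
ball of $B_0^*$. As in James's construction of triangular sequences
\cite{jam}, we choose alternately $y_n\in B_0^*$, by the preceding
observation, and $z_n\in B_0$, by Helly's lemma, so that
\begin{align*}
&\|y_n\|\le\lambda,\quad h_0(y_n)=1,\quad y_n(b_k)=y_n(z_k)=0 &&(k<n),\\
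&\|z_n\|\le2,\quad y_k(z_n)=1,\quad d_k(z_n)=h_0(d_k) &&(k\le n).
\end{align*}
Then $y_n\to0$ weak$^*$. Let $h\in B_0^{**}$ be a weak$^*$ cluster point of
$(z_n)$. It satisfies $h(y_k)=1$ and $h(d_k)=h_0(d_k)$ for all $k$. Let $X_0$
be the weak$^*$ closure of the convex set
\[
F_0=\{y\in B_0^*:\|y\|\le1+2\lambda,\ h(y)=1,\ y(z_k)\le1\text{ for all }k\}.
\]
The inequalities $y(z_k)\le1$ persist on $X_0$, so $h\le1$ on $X_0$.

We claim that $X_0$ contains the ball of radius $1/2$ about $0$. Let $a=d_i/2$
and, for $n\ge i$, let $w_n=a+(1-h(a))y_n$. Then $\|w_n\|\le1+2\lambda$ and
$h(w_n)=1$. Also $w_n(z_k)=a(z_k)\le1$ for $k<n$, and $w_n(z_k)=1$ for
$k\ge n$. Thus $w_n\in F_0$ and $a=\lim_nw_n\in X_0$, which proves the claim.

The set
\[
X=\{(y,t)\in B_0^*\times[-1,1]:\ y\in(1-t)X_0,\ -y\in(1+t)X_0\}
\]
is convex, symmetric, weak$^*$ compact and a norm neighborhood of $0$. It is
therefore the dual ball of an equivalent norm on $B$. On $X$ we have
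$h(y)+t\le1$, and equality defines a proper face $F$. By the claim, there is
$t_0\in(0,1)$ such that $-(1-t)X_0\subset(1+t)X_0$ for $t_0<t\le1$. The open
set $X\cap\{t>t_0\}$ thus consists of the points $((1-t)y,t)$ with $y\in X_0$
and $t_0<t\le1$. Those with $y\in F_0$ are dense in it and belong to $F$. By
Theorem 1, $X$ fails \PO.
\end{proof}

We turn to nonmetrizable sets, for which we need a covering lemma. A cover is
\emph{point-countable} if each point belongs to at most countably many of its
members. For partitions into compact sets the bound below is known; see
\cite{spi}.

\begin{lemma}
A point-countable cover $\mathcal E$ of a nonempty complete metric space by
closed nowhere dense sets has at least $\mathfrak d$ members.
\end{lemma}

\begin{proof}
For the finite sequences $\sigma$ of natural numbers we construct closed balls
$U_\sigma$, with centers $a_\sigma$ and positive radii at most $2^{-|\sigma|}$,
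by induction on the length $|\sigma|$. The first center is arbitrary. Once the
balls with $|\sigma|=k$ are chosen, list as $E_{k,0},E_{k,1},\ldots$ the
members of $\mathcal E$ which contain one of their centers, allowing
repetitions. For $|\sigma|=k$ and $n\in\mathbb N$, choose
$U_{\sigma^\frown n}\subset U_\sigma$ within distance $2^{-n}$ of $a_\sigma$
and disjoint from the closed nowhere dense set $\bigcup_{i,j\le k}E_{i,j}$.

For $\alpha\in\mathbb N^{\mathbb N}$, let $a_\alpha$ be the common point of
the balls $U_{\alpha|k}$. It lies in no $E_{i,j}$, so it lies in an unlisted
member of $\mathcal E$. An unlisted member $E$ is closed and contains no
center $a_\sigma$. Hence, for each $\sigma$, it meets only finitely many of
the balls $U_{\sigma^\frown n}$. The tree
$\{\sigma:U_\sigma\cap E\ne\emptyset\}$ therefore has finite levels, and there
is $\beta_E\in\mathbb N^{\mathbb N}$ such that $\alpha\le\beta_E$ whenever
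$a_\alpha\in E$. The sequences $\beta_E$ form a dominating family.
\end{proof}

\begin{theorem}
Let $X$ be the unit ball of $\ell_2(\Gamma)$ with the weak topology.

i) If $|\Gamma|\ge\mathfrak c$, then $X$ fails \PO.

ii) If $|\Gamma|<\mathfrak d$, then $X$ has \PO.

\noindent In particular, the ball of $\ell_2(\omega_1)$ fails \PO{} under the
continuum hypothesis, and has \PO{} under Martin's axiom with
$\mathfrak c>\aleph_1$.
\end{theorem}

\begin{proof}
Every nonempty open subset of $X$ contains a point of norm less than $1$, and
hence a norm ball. We shall also use the following observation:
\begin{equation}\label{cof}
\begin{gathered}
\text{if $O\subset X$ is open, $y\in O$ and $0<\rho\le1-\|y\|$, then}\\
\text{$y\pm\rho e_\gamma\in O$ for all but finitely many $\gamma\in\Gamma$.}
\end{gathered}
\end{equation}

i) We adapt \cite[Example 6.3]{mic}. Fix $\Gamma_0\subset\Gamma$ of
cardinality $\mathfrak c$ and let $\pi$ be the projection onto
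$\ell_2(\Gamma_0)$. The set $\pi(X)$ has cardinality $\mathfrak c$ and its
elements have countable supports. By transfinite recursion we choose distinct
indices $\gamma(z)\in\Gamma_0$, $z\in\pi(X)$, with $z_{\gamma(z)}=0$. The
correspondence
\[
K(x)=\{y\in X:y_{\gamma(\pi x)}>0\}
\]
has nonempty open convex values and no fixed point. By \eqref{cof}, a nonempty
open set $O$ meets $\{y:y_\gamma>0\}$ for all but finitely many $\gamma$. Hence
$\{x:K(x)\cap O=\emptyset\}$ is a finite union of fibers of $\pi|_X$, and $K$
is l.s.c.

ii) By Example 1 we may assume that $\Gamma$ is infinite. Suppose that
$K:X\rr X$ is l.s.c., has nonempty open convex values and has no fixed point.
We shall apply Lemma 4 in a space of selections and obtain
$|\Gamma|\ge\mathfrak d$.

\emph{Step 1: the space of selections.} The correspondence $K$ remains l.s.c.\
when its range is given the norm topology. Indeed, a weak neighborhood of a
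point $y$ in $\ell_2(\Gamma)$ contains a line through $y$. So each $y\in K(x)$
is a convex combination of two unit vectors of $K(x)$. A unit vector has weak
neighborhoods in $X$ of arbitrarily small diameter. For $x'$ near $x$, the
convex set $K(x')$ meets two such neighborhoods, and so it contains a point as
close to $y$ as we wish.

Let $\mathcal S$ be the set of weak-to-norm continuous selections of
$x\mapsto\cl K(x)$; the weak and norm closures agree by convexity. This set is
convex and complete in the supremum norm. By Lemma 1 i), every $y\in K(x)$
equals $g(x)$ for some $g\in\mathcal S$.

\emph{Step 2: a continuous choice of fixed points.} For $g\in\mathcal S$, the
set $\Phi(g)$ of fixed points of $g$ is nonempty by the Schauder--Tychonoff
theorem. If $g_n\to g$ and $x_n\in\Phi(g_n)$, then $\|x_n-g(x_n)\|\to0$. As
$g(X)$ is norm compact, a subsequence of $(x_n)$ converges in norm to a point
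of $\Phi(g)$. Thus, for the norm, $\Phi$ is upper semicontinuous with nonempty
compact values.

We use a standard argument (cf.\ \cite{chr}). By Zorn's lemma, $\Phi$ contains
a minimal correspondence $\Psi$ with these properties. If $\Psi(g)$ meets an
open norm ball $W$, then each open neighborhood $O$ of $g$ contains some $g'$
with $\Psi(g')\subset W$; otherwise we could delete $W$ from the values over
$O$. So the open sets $\{g:\operatorname{diam}\Psi(g)<1/n\}$ are dense. Their
intersection $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal S$. On it,
$\Psi(g)=\{\xi(g)\}$, where $\xi:\mathcal G\to X$ is norm continuous and
$g(\xi(g))=\xi(g)$.

\emph{Step 3: a closed cover of $\mathcal G$.} For $x\in X$, $\gamma\in\Gamma$
and integers $m\ge1$, put
\begin{align*}
N(x)&=\{v\in X:\langle v,y-x\rangle\ge0\text{ for all }y\in K(x)\},\\
E_{\gamma,m}&=\{g\in\mathcal G:|v_\gamma|\ge1/m\text{ for some }v\in N(\xi(g))\},\\
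E_*&=\{g\in\mathcal G:\|\xi(g)\|=1\}.
\end{align*}
Since $K(x)$ contains a norm ball and misses $x$, the Hahn--Banach theorem
gives $N(x)\ne\{0\}$. So the sets $E_{\gamma,m}$ cover $\mathcal G$.

Suppose that $x_n\to x$ in norm, $v_n\in N(x_n)$ and $v_n\to v$ weakly. Given
$y\in K(x)$, take $g\in\mathcal S$ with $g(x)=y$. Passing to the limit in
$\langle v_n,g(x_n)-x_n\rangle\ge0$, we get $\langle v,y-x\rangle\geq0$. Thus
$v\in N(x)$. By the weak sequential compactness of $X$, each $E_{\gamma,m}$ is
closed in $\mathcal G$. Clearly $E_*$ is closed in $\mathcal G$ as well.

\emph{Step 4: these sets are nowhere dense in $\mathcal G$.} Fix $\gamma$, $m$
and $g_0\in\mathcal G$, and let $x_0=\xi(g_0)$. Choose $y$ and $r>0$ with
$\|y\|<1$ and $y\pm re_\gamma\in K(x_0)$, and then $g_\pm\in\mathcal S$ with
$g_\pm(x_0)=y\pm re_\gamma$. For $0<t<1$, choose $g_t\in\mathcal G$ within
$t^2$ of $(1-t)g_0+\frac t2(g_++g_-)$, and let $x_t=\xi(g_t)$. Then
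\begin{equation}\label{app}
\Bigl\|(1-t)g_0(x_t)+\tfrac t2g_+(x_t)+\tfrac t2g_-(x_t)-x_t\Bigr\|\le t^2 .
\end{equation}
As $t\to0$ we have $g_t\to g_0$, $x_t\to x_0$ and
$g_\pm(x_t)\to y\pm re_\gamma$. By \eqref{app},
$\|x_t\|\le1-t+t\|y\|+o(t)$, so $g_t\notin E_*$ for small $t$.

Let $v\in N(x_t)$. The three numbers $\langle v,g_0(x_t)-x_t\rangle$ and
$\langle v,g_\pm(x_t)-x_t\rangle$ are nonnegative. By \eqref{app}, the last
two are at most $2t$. Subtracting them, we obtain
\[
2r|v_\gamma|\le2t+\|g_+(x_t)-g_-(x_t)-2re_\gamma\| .
\]
The right side does not depend on $v$ and tends to $0$. Hence
$g_t\notin E_{\gamma,m}$ for small $t$.

\emph{Step 5: the cover is point-countable outside $E_*$.} Let
$g\in\mathcal G\setminus E_*$, $x=\xi(g)$ and $\rho=(1-\|x\|)/2$, and fix $m$.
Since $x=g(x)\in\cl K(x)$, there is $y\in K(x)$ with $\|y-x\|<\rho/m$. By
\eqref{cof}, $y\pm\rho e_\gamma\in K(x)$ for all but finitely many $\gamma$.
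For these $\gamma$ and every $v\in N(x)$,
\[
\rho|v_\gamma|\le\langle v,y-x\rangle<\rho/m ,
\]
so $g\notin E_{\gamma,m}$.

The set $\mathcal G\setminus E_*$ is nonempty and open in $\mathcal G$, hence
completely metrizable. The traces on it of the sets $E_{\gamma,m}$ satisfy the
hypotheses of Lemma 4. There are at most $|\Gamma|$ of them, so
$|\Gamma|\ge\mathfrak d$.
\end{proof}

\section{Applications to vector quasi-equilibrium problems}

Let $X,Y$ be compact convex sets and $Z$ a topological vector space. For
$x\in X$, let $C(x)\subset Z$ be a pointed closed convex cone with nonempty
interior. Let $K:X\rr X$, $T:X\rr Y$ and $f:X\times Y\times X\rr Z$ have
nonempty values. The following problem is (GVQEP 1) of \cite{pat}, with $K$
and $T$ in place of $\overline K$ and $\overline T$.

\medskip
(GVQEP): Find $(x^*,y^*)$ with $x^*\in K(x^*)$, $y^*\in T(x^*)$ and
$f(x^*,y^*,u)\nsubseteq-\inte C(x^*)$ for all $u\in K(x^*)$.

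\medskip
We write
\begin{gather*}
P(x,y)=\{u\in X:f(x,y,u)\subseteq-\inte C(x)\},\\
A=\{(x,y):K(x)\cap P(x,y)\ne\emptyset\},\qquad
\Delta=\{(x,y):x\in K(x)\}.
\end{gather*}
The solutions are the points of the graph of $T$ which lie in
$\Delta\setminus A$. The intersection $K\cap P$ is handled by a category
argument.

\begin{lemma}
Let $S$ be a metrizable space and let $K,P:S\rr X$ have open values. If $K$ is
l.s.c.\ and $P$ has open lower sections, then $K\cap P$ is l.s.c.
\end{lemma}

\begin{proof}
Otherwise there are a sequence $s_n\to s$ and a nonempty open set
$V\subset K(s)\cap P(s)$ which misses every $K(s_n)\cap P(s_n)$. By lower
semicontinuity, the open sets $V\cap\bigcup_{n\ge m}K(s_n)$ are dense in $V$.
By Baire's theorem, some $u\in V$ lies in $K(s_n)$ for infinitely many $n$.
But $u\in P(s_n)$ for all large $n$, a contradiction.
\end{proof}

\begin{theorem}
Let $X,Y$ be metrizable and let every proper face of $X$ be nowhere dense.
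Assume that:

i) $K$ is l.s.c.\ with open convex values;

ii) $T$ is l.s.c.\ with convex values, and either its values are closed, or
they are open and every proper face of $Y$ is nowhere dense;

iii) one of the sets $A$ and $\Delta$, which we denote by $\Omega$, is closed;

iv) for each $(x,y)\in\Omega$, the set $P(x,y)$ is open and convex and does
not contain $x$;

v) for each $u\in X$, the set $\{(x,y)\in\Omega:u\in P(x,y)\}$ is open in
$\Omega$.

\noindent Then (GVQEP) has a solution.
\end{theorem}

\begin{proof}
By Lemma 1 or Theorem 1, $T$ has a continuous selection $\tau$. Define
\[
H(x,y)=\begin{cases}K(x)\cap P(x,y),&(x,y)\in\Omega,\\
K(x),&(x,y)\notin\Omega.\end{cases}
\]
For an open set $O$, the set where $H$ misses $O$ is the union of the set
where $K$ misses $O$ and the part of $\Omega$ where $K\cap P$ misses $O$. Both
are closed, the second by Lemma 5. So $x\mapsto H(x,\tau(x))$ is l.s.c.\ and
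has open convex values.

\emph{Case I: $H(x^*,\tau(x^*))=\emptyset$ for some $x^*$.} Then
$(x^*,\tau(x^*))\in\Omega\setminus A$. Hence $\Omega=\Delta$, and this pair is
a solution.

\emph{Case II: all the values are nonempty.} Theorem 1 gives a point
$x^*\in H(x^*,\tau(x^*))$. By iv), $(x^*,\tau(x^*))\in\Delta\setminus\Omega$.
Hence $\Omega=A$, and this pair is a solution.
\end{proof}

\begin{remark}
Suppose that $C$ is constant. The openness requirements in iv) and v) hold if
$f$ is upper semicontinuous separately in $(x,y)$ and in $u$. The set $P(x,y)$
is convex if, whenever $u$ lies on a segment $[u_1,u_2]\subset X$, we have
$f(x,y,u)\subset f(x,y,u_i)-C$ for $i=1$ or $i=2$.
\end{remark}

Theorem 3 of \cite{pat} does not require $P(x,y)$ to be convex. We can also
dispense with convexity if $P$ has an open graph, which is the case when $C$
is constant and $f$ is jointly upper semicontinuous.

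\begin{theorem}
Theorem 4 remains true if iv) and v) are replaced by:

iv$\,'$) $x\notin\co P(x,y)$ for each $(x,y)\in\Omega$;

v$\,'$) the graph of $P|_\Omega$ is open in $\Omega\times X$.
\end{theorem}

\begin{proof}
Take $\tau$ as before. The set $\Omega'=\{x:(x,\tau(x))\in\Omega\}$ is closed.
If $K(x)\cap P(x,\tau(x))$ is empty for some $x\in\Omega'$, we finish as in
Case I. Otherwise, for each $x_0\in X$ there are an open neighborhood $N$ of
$x_0$ and an open convex set $O\subset X$ such that
\[
K(x)\cap O\ne\emptyset\quad(x\in N),\qquad
O\subset P(x,\tau(x))\quad(x\in N\cap\Omega').
\]
For $x_0\in\Omega'$ this follows from i) and v$'$). For $x_0\notin\Omega'$ we
take $N=X\setminus\Omega'$ and $O=X$. By Theorem 1, $x\mapsto K(x)\cap O$ has
a continuous selection on $N$. A finite partition of unity combines these
selections into a continuous map $g:X\to X$ with $g(x)\in K(x)$ on $X$ and
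$g(x)\in\co P(x,\tau(x))$ on $\Omega'$. By iv$'$), a fixed point $x^*$ of $g$
satisfies $(x^*,\tau(x^*))\in\Delta\setminus\Omega$, and we finish as in Case
II.
\end{proof}

\begin{remark}
The condition on the faces of $X$ is necessary in Theorems 4 and 5. If it
fails, take $K$ without fixed points from Theorem 1, a one-point set $Y$,
$Z=\mathbb R$, $C(x)=[0,\infty)$ and $f\equiv\{0\}$. All the other hypotheses
hold with $\Omega=\emptyset$, and there is no feasible point.
\end{remark}

\section{Concluding remarks}

On a metrizable compact convex set, the relaxed feasibility condition
$x^*\in\overline K(x^*)$ can be replaced by $x^*\in K(x^*)$, for all l.s.c.\
constraints with nonempty open convex values, exactly when the proper faces
are nowhere dense. Theorem 3 shows that this criterion does not extend to
nonmetrizable sets. It settles the case of Hilbert balls completely when
$\mathfrak d=\mathfrak c$. We do not know what happens in the dimensions
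$\kappa$ with $\mathfrak d\le\kappa<\mathfrak c$, nor whether \PO{} forces the
proper faces of a nonmetrizable set to be nowhere dense.

\end{document}
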